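# Independent Shuffle Sessions: Low Degree, Tight Limits, and Separations

Claude

*Autonomous unpublished manuscript*

## Abstract

A standard way to build a shuffle protocol is to run several *sessions* with independent coins. In each session the participants apply a common randomizer, and each one's single message is mixed with independent blanket messages. We study what such protocols can compute when the number of sessions, the number of blanket messages and the server's adaptivity are unrestricted. We prove that privacy forces low degree. If $H$ users vary between two input values, then every acceptance probability of an $(\epsilon,\delta)$-private session protocol is within $2^{-L}e^{37\epsilon H}+2H\delta e^{\epsilon H}\coth(\epsilon/2)$ of a polynomial of degree $L$.

For $n$ users and a domain of size $n$, this gives upper and lower error bounds for every bounded additive statistic of the histogram. Counting distinct elements has optimal error $n^{1-\Theta(\epsilon)}$ when $\epsilon$ is a small constant and $\delta=n^{-\gamma}$ with fixed $\gamma\ge1.1$. Counting values of odd multiplicity has optimal error $\Theta(n/\log n)$ for every constant $\epsilon$ and every sufficiently large fixed $\gamma$. One round of correlated messages achieves $O(\sqrt n)$ for both. For every $\epsilon$ and all sufficiently small $\delta>0$, we also give a problem on a constant-size domain that correlated messages solve and session protocols cannot, however large the population.

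## 1 Introduction

The shuffle model of differential privacy (DP) places an anonymizing shuffler between the users and the server [2, 3]. Each user's message hides among the others, so less noise is needed than in the local model. Much work has gone into measuring this amplification precisely [4–7].

Wang et al. [1] sought one analysis for as many protocols as possible. They sorted multi-message protocols into three types:

- Type I runs several single-message protocols.
- Type II mixes one input-dependent message per user with independent blanket messages.
- Type III lets a user send correlated messages, such as additive secret shares.

Their framework addresses Types I and II, combinations of the two, and parallel composition. Type III is outside its scope.

This leaves open whether anything is lost by the restriction. For sums, independent noise is already within logarithmic factors of central accuracy [13]. One might hope that more messages, more rounds and exact privacy accounting would do the same for other tasks. Lower bounds based on message counts become empty when messages are unlimited [11]. Lower bounds based on robustness apply to Type III as well [10, 12], so they cannot separate the types.

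We show that the loss is polynomial for basic database statistics, and that some problems become unsolvable.

### 1.1 Our Contributions

We work with *session protocols* (Definition 3.2). The server runs any finite number of shuffles on adaptively chosen, possibly overlapping sets of users. Within a shuffle, each participant sends one input-dependent message using a common randomizer. Users carry no secret coins from one session to the next. We require only that the whole transcript is private, and we do not assume local privacy or robustness.

First, we prove two structure theorems for inputs that vary between two values. Acceptance probabilities are exponentially close to low-degree polynomials (Theorem 4.1). They also have exponentially small correlation with parity, for every $\epsilon$ (Theorem 4.2). Both statements hold up to an additive term proportional to $\delta$.

Second, we bound the optimal error of every statistic $\sum_x g(h_x)$, where $h$ is the histogram and $0\le g\le1$. For fixed $\epsilon\le1$ and $\gamma\ge 1.1$, with $\delta=n^{-\gamma}$, both bounds are given by how well polynomials of degree $\Theta(\log n)$ approximate $g$ on intervals of length $\Theta(\epsilon^{-1}\log n)$ (Theorems 5.1 and 6.1). The two bounds use different constants and have an additive slack of order $n^{2/3}$. The lower bound is informative only for small $\epsilon$.

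Third, we derive the separations in Table 1.

**Table 1.** Optimal expected error for constant $\epsilon$. The first three rows have domain size $n$ and $\delta=n^{-\gamma}$ with $\gamma$ fixed.

| Task | Conditions | Session protocols (this work) | One round, correlated messages |
|---|---|---|---|
| Distinct elements | $\epsilon$ small, $\gamma\ge1.1$ | $n^{1-\Theta(\epsilon)}$ | $O(\sqrt n)$ [10] |
| Values of odd multiplicity | $\gamma\ge\gamma_0(\epsilon)$ | $\Theta(n/\log n)$ | $O(\sqrt n)$ |
| Anonymized histogram, $\ell_1$ error | $\gamma\ge\gamma_0(\epsilon)$ | $\Omega(n/\log n)$ | $\tilde O(\sqrt n)$ [14] |
| All even or all odd, constant domain | $0<\delta\le\delta_0(\epsilon)$ | unsolvable for all large $n$ | solvable |

### 1.2 Organization

Sections 2 and 3 give earlier work and definitions. Section 4 states the structure theorems and outlines their proofs. Sections 5 and 6 give the error bounds, Section 7 derives the separations, and Section 8 concludes. Proofs not given in the text are in the appendices.

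## 2 Related Work

**Privacy amplification.** The analyses in [1, 2, 4, 5] bound the privacy loss of a given design. Su, Cheng and Wang [6] and Takagi and Liew [7] refine the blanket bound of [4], and both report a gap in the reduction lemma of [1]. We use only the classification of protocols from [1]. Our lower bounds concern the true privacy loss, so better accounting cannot avoid them.

**Lower bounds for shuffle protocols.** Chen et al. [11] prove that distinct elements needs error $n/\mathrm{polylog}\,n$ for one single-message shuffle, with constant $\epsilon$ and inverse quasi-polynomial $\delta$. In that setting their bound is stronger than ours. They list unlimited messages and interaction as open directions, and we handle both within the class of session protocols. The bounds of [10, 12] allow unlimited messages but assume robustness, and for distinct elements they are tight at order $\sqrt n$.

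**Correlated messages.** Secret sharing through a shuffler implements secure summation [8, 9], which gives the upper bound for distinct elements in [10]. For counting, Ghazi et al. [13] show that correlated noise saves a logarithmic factor in squared error over single-message protocols. Unrestricted two-round shuffle protocols can simulate the central model [15], so an interactive lower bound needs some restriction on the protocol.

**Techniques.** Lemma 4.3 is an instance of Gårding's theory of hyperbolic polynomials [16], which Gurvits [17] applied to permanents. Bounds on elementary symmetric polynomials in terms of two power sums, like Lemma 4.5, appear in [18]. Sections 5 and 6 follow the polynomial approximation method of Wu and Yang [19] and Jiao et al. [20]. Moment matching was used for shuffle privacy in [11]. The main new step is Lemma 4.4, which derives from privacy one budget shared by all sessions.

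## 3 Preliminaries

A dataset is $X=(x_1,\dots,x_n)\in[k]^n$, and $h_x$ is the number of users holding $x$. Two datasets are neighbors if they differ in one entry.

**Definition 3.1 (Differential privacy).** A protocol with transcript distributions $P_X$ is $(\epsilon,\delta)$-DP if $P_X(E)\le e^\epsilon P_{X'}(E)+\delta$ for all events $E$ and all neighbors $X,X'$.

### 3.1 The Shuffle Model with Sessions

**Definition 3.2 (Session protocol).** The server runs finitely many sessions. Before each one, it uses its coins and the transcript so far to choose a set $U$ of users and a session of one of two kinds.

1. *Shuffle session.* The server specifies a randomizer $\mathcal R$ and any number of blanket distributions. Each $i\in U$ sends one message $\mathcal R(x_i)$. One further message is drawn independently from each blanket distribution. The server receives the multiset of all these messages.
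2. *Pseudonymous session.* The users in $U$ receive pseudonyms by a hidden uniform permutation, and then interact arbitrarily with the server. They follow a common program, which may use the user's input, pseudonym, private coins and history in the session.

Private coins are independent across users and across sessions. The transcript contains the server's coins and everything it receives. All alphabets are finite, with no bound on their size. The protocol may depend on $n$.

### 3.2 Cubes and Statistics

A *cube of dimension $H\ge1$* consists of a set $I$ of $H$ users, two values $a,b$, and fixed inputs for all other users. A point $\chi\in\{-1,1\}^I$ gives user $i$ the value $a$ if $\chi_i=-1$ and $b$ otherwise. We write $P_\chi$ for the resulting transcript distribution, and $\pm\mathbf 1$ for the two constant points.

A *test* is a function $T$ from transcripts to $[0,1]$. Its *acceptance function* is $f(\chi)=\sum_sT(s)P_\chi(s)$. Write $f=\sum_{S\subseteq I}\hat f(S)\chi_S$ with $\chi_S=\prod_{i\in S}\chi_i$. For $R\ge1$ define
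$$\|f\|_R=\sum_S R^{|S|}\,|\hat f(S)|.$$
This norm is at least $\max|f|$. It is submultiplicative, because $\chi_S\chi_{S'}=\chi_{S\triangle S'}$.

Let $\bar f(h)$ be the average of $f$ over the points with $h$ positive coordinates. If $f$ has degree at most $L$, then $\bar f$ is a polynomial in $h$ of degree at most $L$ [21].

For $g:\{0,1,2,\dots\}\to[0,1]$ and $k=n$, put $\Psi_g(X)=\sum_{x\in[n]}g(h_x)$. Let $\mathrm{Err}(g)$ be the infimum, over $(\epsilon,\delta)$-DP session protocols and estimators, of the worst-case expected absolute error for $\Psi_g$. Define
$$\mathcal E_{H,L}(g)=\sup_{j\ge0}\ \min_{\deg p\le L}\ \max_{j\le h\le j+H}\frac{|g(h)-p(h)|}{h+1},$$
where $j$ and $h$ are integers. Throughout, $\lambda=\ln n$.

## 4 The Low-degree Framework

### 4.1 Main Results

Fix an $(\epsilon,\delta)$-DP session protocol with $\epsilon>0$, a cube of dimension $H$, and a test with acceptance function $f$. Put
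$$\tau=2H\delta e^{\epsilon H}\coth(\epsilon/2).$$

**Theorem 4.1 (Low degree).** We have $f=f_1+f_2$ with $\|f_1\|_2\le e^{37\epsilon H}$ and $0\le f_2\le\tau$. Hence, for every integer $L\ge0$, some polynomial of degree at most $L$ is within
$$2^{-L}e^{37\epsilon H}+\tau$$
of $f$ at every point of the cube.

This is useful when $\epsilon$ is small. The next theorem is useful for every constant $\epsilon$.

**Theorem 4.2 (Decay of parity).** With $\kappa=\frac12e^{-60\epsilon-2}$,
$$|\hat f(I)|\le 2e^{-\kappa H}+\tau.$$

**Discussion on the role of sessions.** Privacy alone implies neither bound. Randomized response applied to the parity $\chi_I$ is $(\epsilon,0)$-DP, and it has $|\hat f(I)|=\frac12\tanh(\epsilon/2)$ in every dimension.

### 4.2 Proof Sketch

We fix a transcript $s$ and study $P_\chi(s)$ as a function of $\chi$. There are three steps:

1. Each session contributes a factor described by a polynomial with real roots.
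2. Privacy at the two points $\pm\mathbf 1$ bounds the total spread of these roots over all sessions.
3. A small spread gives a small Fourier norm.

Let $J_t$ be the set of users of $I$ who take part in session $t$ of $s$, and let $N_t=|J_t|$. Sessions with $N_t=0$ contribute a constant factor and are omitted.

**Lemma 4.3 (Real roots).** We have $P_\chi(s)=c(s)\prod_t\ell_t(h_t)$, where $c(s)\ge0$, $\ell_t\ge0$, and $h_t$ is the number of $i\in J_t$ with $\chi_i=1$. Each polynomial $\sum_h\binom{N_t}{h}\ell_t(h)u^h$ is zero or has only real roots.

Call $s$ *good* if $P_{\chi'}(s)<e^{2\epsilon}P_{\chi^\circ}(s)$ for both $\chi^\circ\in\{\pm\mathbf 1\}$ and every neighbor $\chi'$ of $\chi^\circ$ in the cube.

**Lemma 4.4 (A shared budget).** Under every $P_\chi$, the transcript is good with probability at least $1-\tau$. For each good $s$ there are real numbers $\Theta_i$ and vectors $\rho_t\in(-1,1)^{N_t}$ with $\sum_j\rho_{t,j}=0$ such that $P_\chi(s)$ is a positive multiple of $\mathbb E_\pi\Phi_\pi(\chi)$, where
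$$\Phi_\pi(\chi)=\prod_{i\in I}e^{\Theta_i\chi_i/2}\ \prod_t\prod_{i\in J_t}\big(1+\rho_{t,\pi_t(i)}\chi_i\big)$$
and the $\pi_t:J_t\to[N_t]$ are independent uniform bijections. With $v=\sum_{t,j}\rho_{t,j}^2$,
$$\sum_i|\Theta_i|+\frac v2\le2\epsilon H,\qquad \Phi_\pi(\pm\mathbf 1)\ge e^{-3\epsilon H}.\tag{1}$$
The values $\Phi_\pi(\pm\mathbf 1)$ do not depend on $\pi$.

The linear effects of different sessions may cancel, but their contributions to $v$ cannot. This is why the number of sessions does not appear in (1).

**Lemma 4.5 (Norm of one factor).** For $\rho\in[-1,1]^N$, let $F_\rho(\chi)=\mathbb E_\pi\prod_{i=1}^N(1+\rho_{\pi(i)}\chi_i)$, where $\pi$ is a uniform permutation. For $R\ge1$,
$$\|F_\rho\|_R\le\exp\Big(R\Big|\sum_j\rho_j\Big|+\big(1+(R-1)e^R\big)\sum_j\rho_j^2\Big).$$

Theorem 4.1 follows by multiplying these bounds. For Theorem 4.2, we regard the normalized likelihood as a mixture of product distributions. A second-moment bound shows that almost all of the weight lies on products with $\Omega_\epsilon(H)$ undetermined coordinates. Appendices A–E give the full proofs.

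### 4.3 Protocols in the Framework

A single-message shuffle with a common randomizer is one session. This includes metric randomizers and the sampling-based parallel randomizers of [1]. A Type II protocol with a common randomizer is also one session, and a null symbol accounts for messages that are sometimes omitted. Type I protocols whose components use independent coins are sequences of sessions, as are their combinations with Type II.

Pseudonymous sessions cover the adaptive model of [2, 5], in which users are permuted before they randomize. They also cover repeated passes with fresh permutations.

**Discussion on generality.** Definition 3.2 excludes correlated messages within a shuffle session and secret coins shared between sessions. It also excludes two features that involve no correlation: several unlabelled input-dependent messages from one user in the same shuffle, and user-specific randomizers in the same shuffle. We prove nothing about protocols with these features.

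## 5 Error Lower Bounds

A low-degree polynomial cannot distinguish two distributions of a count whose first moments agree. Applying this to many counts at once gives the following bound.

**Theorem 5.1 (Error lower bound).** Fix $0<\epsilon\le1$ and let $\delta\le n^{-1.1}$. Put $H=\lfloor\lambda/(40\epsilon)\rfloor$ and $L=\lceil3\lambda\rceil$. For all sufficiently large $n$ and every $g$,
$$\mathrm{Err}(g)\ge\frac n{10}\,\mathcal E_{H,L}(g)-\sqrt n .$$

The bound is nontrivial only when $H>L$, which requires $\epsilon<1/120$. We use the following lemma, proved in Appendix F.

**Lemma 5.2 (From cubes to statistics).** Let $n$ be sufficiently large and $j,H\le\sqrt n$. Let $\nu$ be a real vector supported on $\{j,\dots,j+H\}$, with $\sum_h\nu_h=0$ and $\sum_h(h+1)|\nu_h|\le1$. Suppose a protocol satisfies
$$\Big|\sum_{y=0}^H\nu_{j+y}\,\bar f(y)\Big|\le n^{-1.05}\tag{2}$$
for every cube of dimension $H$ and every test. Then every estimator of $\Psi_g$ has worst-case expected error at least $\frac n{10}\sum_h\nu_hg(h)-\sqrt n$.

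*Proof of Theorem 5.1.* Fix $j$, and let $e_j$ be the minimum for this $j$ in the definition of $\mathcal E_{H,L}(g)$. Taking $p=0$ gives $e_j\le1/(j+1)$. If $j>\sqrt n$, then $ne_j/10-\sqrt n<0$ and there is nothing to prove.

Otherwise, linear programming duality gives a vector $\nu$ on $\{j,\dots,j+H\}$ that annihilates all polynomials of degree at most $L$ and satisfies
$$\sum_h(h+1)|\nu_h|\le1,\qquad\sum_h\nu_hg(h)=e_j.$$
By Theorem 4.1 and averaging, the left side of (2) is at most
$$2^{-L}e^{37\epsilon H}+\tau\le n^{-2.07+0.925}+O_\epsilon(\lambda n^{-1.075})\le n^{-1.05}.$$
Apply Lemma 5.2 and take the supremum over $j$. ∎

## 6 Error Upper Bounds

Two non-adaptive sessions give a bound of the same form.

**Theorem 6.1 (Error upper bound).** Fix $0<\epsilon\le1$ and $\gamma\ge1$, and let $\delta=n^{-\gamma}$. There is a constant $A$, depending only on $\gamma$, for which the following holds. Put $H=\lceil A\lambda/\epsilon\rceil$ and $L=\lfloor\lambda/40\rfloor$. For all sufficiently large $n$ and every $g$,
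$$\mathrm{Err}(g)\le2n\,\mathcal E_{H,L}(g)+n^{2/3}.$$

In each session the users send their inputs, and the blanket adds approximately Poisson noise to every count. The first noisy histogram locates each $h_x$ in an interval of length $H$. The second gives an unbiased estimate of the best polynomial approximation to $g$ on that interval. Appendix G gives the proof.

## 7 Separations from Correlated Messages

We use two facts about uniform approximation on $\{0,\dots,H\}$ with error $\eta\in[2^{-H},1/3]$ [22–24].

- **(A1)** The least degree needed for the function $\mathbb 1[h\ge1]$ is $\Theta(\sqrt{H\log(1/\eta)})$.
- **(A2)** Degree $O(\sqrt{tH}+\sqrt{H\log(1/\eta)})$ suffices for every $\{0,1\}$-valued function that vanishes for $h\ge t$.

**Corollary 7.1 (Distinct elements).** There are absolute constants $\epsilon_*,C>0$ with the following property. Fix $0<\epsilon\le\epsilon_*$ and $\gamma\ge1.1$, and let $\delta=n^{-\gamma}$. For $g(h)=\mathbb 1[h\ge1]$ and all sufficiently large $n$,
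$$n^{1-C\epsilon}\le\mathrm{Err}(g)\le n^{1-c\epsilon},$$
where $c>0$ depends only on $\gamma$.

*Proof.* Only the interval with $j=0$ contributes to $\mathcal E_{H,L}(g)$. The weight $1/(h+1)$ changes the best error by a factor of at most $H+1$. By (A1), the best unweighted error is $\exp(-\Theta(L^2/H))$ when $L^2/H$ is large and $L/H$ is below a small absolute constant.

For small $\epsilon$, both conditions hold in Theorems 5.1 and 6.1, and $L^2/H=\Theta(\epsilon\lambda)$ in each. The factor $H+1$ and the terms $\sqrt n$ and $n^{2/3}$ are absorbed by the choice of $C$, $c$ and $\epsilon_*$. ∎

By contrast, Balcer et al. [10, Theorem 3.3] achieve error $O(\sqrt n/\epsilon)$ with correlated messages.

The remaining separations hold for every $\epsilon$. They use the following variant of the protocol in [10].

**A correlated protocol for parities.** For each value $x$, user $i$ forms the bit $\mathbb 1[x_i=x]\oplus\xi_{i,x}$. The noise bits are independent, with $\mathbb E(-1)^{\xi_{i,x}}=\tanh(\epsilon/4)^{1/n}$. The users add these bits modulo 2 by sending additive shares, labelled by $x$, through the shuffler.

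For $n\ge2$ and enough shares, the shuffled view determines the sums and can be simulated from them to any prescribed total variation error ([8, 9]; see [10, Theorem 3.2]). The sum for $x$ is $h_x\bmod2$, flipped independently with probability $1/(1+e^{\epsilon/2})$. One user affects at most two parities, so the sums are $(\epsilon,0)$-DP. Simulation error $\delta/(1+e^\epsilon)$ then makes the view $(\epsilon,\delta)$-DP, for any $\delta>0$.

Debiasing and adding the sums estimates the number of odd multiplicities with expected error $O_\epsilon(\sqrt k)$.

**Corollary 7.2 (Odd multiplicities).** For every $\epsilon>0$ there is $\gamma_0(\epsilon)$ such that, for fixed $\gamma\ge\gamma_0(\epsilon)$ and $\delta=n^{-\gamma}$, the function $g(h)=h\bmod2$ has
$$\mathrm{Err}(g)=\Theta(n/\log n).$$
The implied constants depend on $\epsilon$ and $\gamma$. Under the same conditions, every $(\epsilon,\delta)$-DP session protocol has worst-case expected $\ell_1$ error $\Omega(n/\log n)$ for the anonymized histogram, that is, the sorted list of multiplicities. If $\epsilon\le1/200$, one may take $\gamma_0=1.1$.

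*Proof.* For an integer $H'$, define
$$\nu_h=\frac{(-1)^{h+1}\binom{H'}{h}2^{-H'}}{H'/2+1},\qquad0\le h\le H'.$$
This vector annihilates all polynomials of degree less than $H'$. It satisfies $\sum_h(h+1)|\nu_h|=1$ and $\sum_h\nu_hg(h)=1/(H'+2)$. On a cube of dimension $H'$, we have $|\sum_h\nu_h\bar f(h)|\le|\hat f(I)|$.

Take $H'=\lceil2\lambda/\kappa\rceil$ and $\gamma_0=2+2\epsilon/\kappa$. Theorem 4.2 gives (2), and Lemma 5.2 gives the lower bound. If $\epsilon\le1/200$, take instead $H'=L+1\le H$, with $H$ and $L$ as in Theorem 5.1. Then $\nu$ shows that $\mathcal E_{H,L}(g)\ge1/(L+3)$, and that theorem applies.

For the upper bound, use Theorem 6.1 with privacy parameter $\min\{\epsilon,1\}$. Put $t=\lfloor c'L^2/H\rfloor=\Theta(\lambda)$ for a small absolute constant $c'$. By (A2), on each interval some polynomial $p$ of degree at most $L$ is within $1/t$ of $g(h)\mathbb 1[h<t]$. Then $|g(h)-p(h)|\le(h+1)/t$, both for $h<t$ and for $h\ge t$. Hence $\mathcal E_{H,L}(g)\le1/t$.

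Finally, the number of odd entries of an integer vector is invariant under sorting and is 1-Lipschitz in $\ell_1$. Rounding an estimated histogram to integers at most doubles its error. ∎

**Corollary 7.3 (A problem that more users cannot solve).** For every $\epsilon>0$ there are constants $m$, $n_0$ and $\delta_0>0$ with the following property. Let the domain be $[m+1]$, and suppose that $h_1,\dots,h_m$ are either all even or all odd. For all $n\ge n_0$ and $0<\delta\le\delta_0$, a one-round $(\epsilon,\delta)$-DP shuffle protocol decides which case holds with probability at least $2/3$ on every such dataset. No $(\epsilon,\delta)$-DP session protocol does so.

*Proof.* For $m$ large enough in terms of $\epsilon$, the majority of the $m$ noisy parities above is correct with probability at least $2/3$.

Choose $H$ with $4me^{-\kappa H}\le1/10$. Then choose $\delta_0$ so that $2m\tau\le1/10$, and put $n_0=mH$. Take $m$ disjoint blocks of $H$ users. In block $x$, give the value $x$ to a uniformly random subset whose size has the prescribed parity. Give all other users the value $m+1$.

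Change the prescribed parities one block at a time. Conditionally on the other blocks, each step changes the acceptance probability by $2|\hat f(I)|$. By Theorem 4.2, the total change is at most $1/5$. A successful test would need a change of at least $1/3$. ∎

## 8 Conclusion

On two-valued cubes, privacy forces session protocols to behave like low-degree polynomials, however many sessions and blanket messages they use. For distinct elements and odd multiplicities, in the parameter ranges above, two non-adaptive sessions already attain the rates $n^{1-\Theta(\epsilon)}$ and $\Theta(n/\log n)$. Correlated messages are polynomially better. It remains open whether the structure theorems extend to user-specific randomizers, or to several independent input-dependent messages per user, within one shuffle.

## References

1. S. Wang, Y. Peng, J. Li, Z. Wen, Z. Li, S. Yu, D. Wang, W. Yang. Privacy amplification via shuffling: Unified, simplified, and tightened. *PVLDB*, 2024. arXiv:2304.05007.
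2. Ú. Erlingsson, V. Feldman, I. Mironov, A. Raghunathan, K. Talwar, A. Thakurta. Amplification by shuffling: From local to central differential privacy via anonymity. *SODA*, 2019.
3. A. Cheu, A. Smith, J. Ullman, D. Zeber, M. Zhilyaev. Distributed differential privacy via shuffling. *EUROCRYPT*, 2019.
4. B. Balle, J. Bell, A. Gascón, K. Nissim. The privacy blanket of the shuffle model. *CRYPTO*, 2019.
5. V. Feldman, A. McMillan, K. Talwar. Hiding among the clones. *FOCS*, 2021.
6. P. Su, H. Cheng, P. Wang. A unified framework and efficient computation for privacy amplification via shuffling. arXiv:2504.07414.
7. S. Takagi, S. P. Liew. Analysis of shuffling beyond pure local differential privacy. arXiv:2601.19154.
8. Y. Ishai, E. Kushilevitz, R. Ostrovsky, A. Sahai. Cryptography from anonymity. *FOCS*, 2006.
9. B. Balle, J. Bell, A. Gascón, K. Nissim. Private summation in the multi-message shuffle model. *CCS*, 2020.
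10. V. Balcer, A. Cheu, M. Joseph, J. Mao. Connecting robust shuffle privacy and pan-privacy. *SODA*, 2021. arXiv:2004.09481.
11. L. Chen, B. Ghazi, R. Kumar, P. Manurangsi. On distributed differential privacy and counting distinct elements. *ITCS*, 2021. arXiv:2009.09604.
12. A. Cheu, J. Ullman. The limits of pan privacy and shuffle privacy for learning and estimation. *STOC*, 2021.
13. B. Ghazi, R. Kumar, P. Manurangsi, R. Pagh. Private counting from anonymous messages. *ICML*, 2020. arXiv:2106.04247.
14. B. Ghazi, P. Kamath, R. Kumar, P. Manurangsi. Anonymized histograms in intermediate privacy models. *NeurIPS*, 2022.
15. A. Beimel, I. Haitner, K. Nissim, U. Stemmer. On the round complexity of the shuffle model. *TCC*, 2020.
16. L. Gårding. An inequality for hyperbolic polynomials. *J. Math. Mech.*, 1959.
17. L. Gurvits. Van der Waerden/Schrijver–Valiant like conjectures and stable (aka hyperbolic) homogeneous polynomials. *Electron. J. Combin.*, 2008.
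18. P. Gopalan, A. Yehudayoff. Concentration for limited independence via inequalities for the elementary symmetric polynomials. *Theory of Computing*, 2020.
19. Y. Wu, P. Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Trans. Inf. Theory*, 2016.
20. J. Jiao, K. Venkat, Y. Han, T. Weissman. Minimax estimation of functionals of discrete distributions. *IEEE Trans. Inf. Theory*, 2015.
21. M. Minsky, S. Papert. *Perceptrons*. MIT Press, 1969.
22. H. Buhrman, R. Cleve, R. de Wolf, C. Zalka. Bounds for small-error and zero-error quantum algorithms. *FOCS*, 1999.
23. R. Paturi. On the degree of polynomials that approximate symmetric Boolean functions. *STOC*, 1992.
24. R. de Wolf. A note on quantum algorithms and the minimal degree of ε-error polynomials for symmetric functions. *Quantum Inf. Comput.*, 2008.

## A Proof of Lemma 4.3

The transcript $s$ determines the description of every session. Sessions use independent coins, so $P_\chi(s)$ is the probability of the server's coins times the product of the probabilities of the observed session outcomes.

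Each session probability is an input-independent constant times the permanent of a nonnegative $M\times M$ matrix.

- In a shuffle session, the rows are the participants and the blanket distributions. The columns are the received messages, listed with multiplicity. An entry is the probability that the row produces that message.
- In a pseudonymous session, the rows are the participants and the columns are the pseudonyms. An entry is the probability that the user, under that pseudonym, gives the recorded replies to the recorded prompts.

In both cases a user's row depends only on the user's input. Let $\alpha$ and $\beta$ be the rows for inputs $a$ and $b$. Let $N=N_t$, and let $r_1,\dots,r_{M-N}$ be the rows that do not belong to $J_t$. The permanent is symmetric in its rows, so the session probability is a function $\ell(h)$ of $h=h_t$.

Let $D_r=\sum_jr(j)\,\partial/\partial z_j$, and put
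$$G=D_{r_1}\cdots D_{r_{M-N}}(z_1\cdots z_M).$$
By multilinearity, $\sum_h\binom Nh\ell(h)u^h$ is a constant multiple of the permanent in which all rows of $J_t$ equal $\alpha+u\beta$. That permanent is $N!\,G(\alpha+u\beta)$.

Suppose first that all entries are positive. Call a polynomial *stable* if it is nonzero whenever all its arguments have positive imaginary part. The product $z_1\cdots z_M$ is stable.

Let $Q$ be stable and homogeneous of degree $d\ge1$, with nonnegative coefficients, and let $r$ have positive entries. If all $\operatorname{Im}z_j>0$, then $y\mapsto Q(z+yr)$ has degree $d$, and all its roots satisfy $\operatorname{Im}y<0$. By the Gauss–Lucas theorem, its derivative at $0$ is nonzero. Thus $D_rQ$ is stable, and by induction $G$ is stable.

It follows that $G(\alpha+u\beta)\ne0$ when $\operatorname{Im}u>0$. The coefficients are real, so all roots are real. For nonnegative entries, approximate by positive entries and apply Hurwitz's theorem. ∎

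## B Proof of Lemma 4.4

**Good transcripts.** Fix one of the $2H$ pairs $(\chi^\circ,\chi')$, and let $B=\{s:P_{\chi'}(s)\ge e^{2\epsilon}P_{\chi^\circ}(s)\}$. Privacy gives
$$P_{\chi'}(B)\le e^\epsilon P_{\chi^\circ}(B)+\delta\le e^{-\epsilon}P_{\chi'}(B)+\delta,$$
so $P_{\chi'}(B)\le\delta/(1-e^{-\epsilon})$. The quantity $P_\chi(B)+\delta/(e^\epsilon-1)$ grows by a factor of at most $e^\epsilon$ along each edge of the cube. Hence $P_\chi(B)\le\delta e^{\epsilon H}\coth(\epsilon/2)$ for every $\chi$. A union bound gives $\tau$.

**The representation.** Let $s$ be good. Then $P_{\pm\mathbf 1}(s)>0$, so $\ell_t(0)>0$ and $\ell_t(N_t)>0$. By Lemma 4.3,
$$\sum_h\binom{N_t}h\ell_t(h)u^h=\ell_t(0)\prod_{j=1}^{N_t}(1+w_{t,j}u)$$
with all $w_{t,j}>0$. Comparing coefficients gives
$$\ell_t(h_t)=\ell_t(0)\,\mathbb E_{\pi_t}\prod_{i\in J_t}w_{t,\pi_t(i)}^{(1+\chi_i)/2}.$$

By the intermediate value theorem, there is $\theta_t$ for which the numbers
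$$\rho_{t,j}=\frac{w_{t,j}-e^{\theta_t}}{w_{t,j}+e^{\theta_t}}$$
sum to zero. For $\chi_i=\pm1$,
$$w_{t,j}^{(1+\chi_i)/2}=e^{\theta_t(1+\chi_i)/2}\,\frac{1+\rho_{t,j}\chi_i}{1-\rho_{t,j}}.$$
The product of the denominators does not depend on $\pi_t$. This gives the representation with $\Theta_i=\sum_{t:\,i\in J_t}\theta_t$.

**The budget.** Put $v_t=\sum_j\rho_{t,j}^2$ and
$$\sigma_t^\pm=\ln\Big(\frac1{N_t}\sum_j\frac{1\pm\rho_{t,j}}{1\mp\rho_{t,j}}\Big).$$
Then $\ell_t(1)/\ell_t(0)=e^{\theta_t+\sigma_t^+}$ and $\ell_t(N_t-1)/\ell_t(N_t)=e^{-\theta_t+\sigma_t^-}$. Since $s$ is good, every $i\in I$ satisfies
$$\Theta_i+\sum_{t:\,i\in J_t}\sigma_t^+\le2\epsilon,\qquad-\Theta_i+\sum_{t:\,i\in J_t}\sigma_t^-\le2\epsilon.\tag{3}$$

For $|\rho|<1$ we have
$$\frac{1+\rho}{1-\rho}=1+2\rho+\frac{2\rho^2}{1-\rho}\ge1+2\rho+\rho^2.$$
Since $\sum_j\rho_{t,j}=0$ and $v_t\le N_t$, it follows that $\sigma_t^\pm\ge\ln(1+v_t/N_t)\ge v_t/(2N_t)$. By (3),
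$$|\Theta_i|+\sum_{t:\,i\in J_t}\frac{v_t}{2N_t}\le2\epsilon.$$
Summing over $i$ counts session $t$ exactly $N_t$ times. This proves the first inequality in (1).

**The constant points.** By the AM–GM inequality and $\sigma_t^+\ge0$,
$$\prod_j\frac1{1-\rho_{t,j}}\le\Big(\frac1{N_t}\sum_j\frac1{1-\rho_{t,j}}\Big)^{N_t}=\Big(\frac{1+e^{\sigma_t^+}}2\Big)^{N_t}\le e^{N_t\sigma_t^+}.$$
Summing (3) over $i$ gives $\sum_tN_t\sigma_t^+\le2\epsilon H-\sum_i\Theta_i$. Therefore
$$\Phi_\pi(-\mathbf 1)=e^{-\sum_i\Theta_i/2}\prod_{t,j}(1-\rho_{t,j})\ge e^{-2\epsilon H+\sum_i\Theta_i/2}\ge e^{-3\epsilon H}.$$
This value does not depend on $\pi$. The point $+\mathbf 1$ is symmetric. ∎

## C Proof of Lemma 4.5

Let $e_r(\rho)$ be the elementary symmetric polynomials. Then $\hat F_\rho(S)=e_{|S|}(\rho)/\binom N{|S|}$, so $\|F_\rho\|_R=\sum_rR^r|e_r(\rho)|$. Now
$$\sum_re_r(\rho)z^r=e^{z\sum_j\rho_j}\prod_j(1+\rho_jz)e^{-\rho_jz},$$
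and
$$(1+y)e^{-y}=1+\sum_{l\ge2}(-1)^{l+1}\frac{l-1}{l!}y^l.$$
The norm $\sum_rR^r|c_r|$ on power series $\sum_rc_rz^r$ is submultiplicative. The first factor has norm $\exp(R|\sum_j\rho_j|)$. Since $|\rho_j|\le1$, the factor for $j$ has norm at most
$$1+\rho_j^2\sum_{l\ge2}\frac{(l-1)R^l}{l!}=1+\big(1+(R-1)e^R\big)\rho_j^2.$$
Multiply these bounds and use $1+y\le e^y$. ∎

## D Proof of Theorem 4.1

Let $f_1(\chi)=\sum_{s\text{ good}}T(s)P_\chi(s)$ and $f_2=f-f_1$. By Lemma 4.4, $0\le f_2\le\tau$. For good $s$,
$$P_\chi(s)=\frac{P_{-\mathbf 1}(s)}{\Phi_\pi(-\mathbf 1)}\prod_ie^{\Theta_i\chi_i/2}\prod_tF_{\rho_t}\big((\chi_i)_{i\in J_t}\big).$$
Submultiplicativity gives $\|e^{\Theta_i\chi_i/2}\|_2\le e^{|\Theta_i|}$. Lemma 4.5 gives $\|F_{\rho_t}\|_2\le e^{8.5v_t}$, because $1+e^2<8.5$. By (1), the function $\chi\mapsto P_\chi(s)$ has norm at most
$$P_{-\mathbf 1}(s)\exp\Big(3\epsilon H+\sum_i|\Theta_i|+8.5v\Big)\le P_{-\mathbf 1}(s)\,e^{37\epsilon H}.$$
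Summing over good $s$ gives $\|f_1\|_2\le e^{37\epsilon H}$. Deleting the terms of degree greater than $L$ changes $f_1$ by at most $2^{-L}\|f_1\|_2$ at each point. ∎

## E Proof of Theorem 4.2

Fix a good $s$, and let $\chi$ be uniform on the cube. For each $\pi$, write $\Phi_\pi(\chi)=\prod_i\phi_i(\chi_i)$ with positive functions $\phi_i$. Put
$$Z_\pi=\mathbb E_\chi\Phi_\pi(\chi),\qquad m_i=\frac{\phi_i(1)-\phi_i(-1)}{\phi_i(1)+\phi_i(-1)}.$$
Then $\mathbb E_\chi[\chi_I\Phi_\pi(\chi)]=Z_\pi\prod_im_i$. Also, by (1),
$$Z_\pi^2\prod_i(1-m_i^2)=\Phi_\pi(\mathbf 1)\,\Phi_\pi(-\mathbf 1)\ge e^{-6\epsilon H}.\tag{4}$$
In particular, $Z_\pi\ge e^{-3\epsilon H}$.

**Second moment.** We have $(1+\rho\chi_i)^2=(1+\rho^2)(1+\rho'\chi_i)$, where $\rho'=2\rho/(1+\rho^2)\in[-1,1]$. Here $|\rho'-2\rho|\le\rho^2$ and $\rho'^2\le4\rho^2$. Thus $|\sum_j\rho'_{t,j}|\le v_t$, and Lemma 4.5 with $R=1$ gives $\max|F_{\rho'_t}|\le e^{5v_t}$. By Jensen's inequality and (1),
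$$\mathbb E_\pi Z_\pi^2\le\max_\chi\mathbb E_\pi\Phi_\pi(\chi)^2\le\exp\Big(\sum_i|\Theta_i|+6v\Big)\le e^{24\epsilon H}.$$

**Splitting on $Z_\pi$.** Let $K=e^{(27\epsilon+1)H}$. Then
$$\mathbb E_\pi\big[Z_\pi\mathbb 1[Z_\pi>K]\big]\le e^{24\epsilon H}/K=e^{-H}e^{-3\epsilon H}\le e^{-H}\,\mathbb E_\pi Z_\pi.$$
If $Z_\pi\le K$, then (4) and the AM–GM inequality give $\frac1H\sum_i(1-m_i^2)\ge e^{-60\epsilon-2}=2\kappa$. In that case
$$\prod_i|m_i|\le\exp\Big(-\frac12\sum_i(1-m_i^2)\Big)\le e^{-\kappa H}.$$
Since $\kappa\le1$, the two cases together give
$$\big|\mathbb E_\chi[\chi_IP_\chi(s)]\big|\le2e^{-\kappa H}\,\mathbb E_\chi P_\chi(s).$$
With $f_1$ and $f_2$ as in Appendix D, summing over good $s$ gives $|\hat f_1(I)|\le2e^{-\kappa H}$. Finally, $|\hat f_2(I)|\le\tau$. ∎

## F Proof of Lemma 5.2

**Two priors.** The positive and negative parts of $\nu$ have the same mass $\omega\le1/2$. Add mass $1-\omega$ at zero to each, and call the resulting probability distributions $\mu^+$ and $\mu^-$. Then $\mu^+-\mu^-=\nu$. Both have mean at most 1 and are supported on $[0,2\sqrt n]$.

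Let $m=\lfloor n/4\rfloor$. Draw $h_1,\dots,h_m$ independently from $\mu^+$, or independently from $\mu^-$. Give the value $x$ to $h_x$ users for each $x\le m$, give the value $n$ to all other users, and arrange the users uniformly at random. If the counts sum to more than $n$, use a fixed default dataset.

For any assignment of the two priors to the counts, a Chernoff bound shows that their sum exceeds $n/2$ with probability at most $e^{-\sqrt n/24}$.

**The transcripts are close.** Switch the counts from $\mu^+$ to $\mu^-$ one at a time. At the step for $x$, condition on the other counts, and suppose that their sum is at most $n/2$.

Generate the arrangement in two stages. First choose uniformly at random disjoint positions for the other values in $[m]$, for $j$ copies of $x$, and for a set $I$ of $H$ users. Then, if $h_x=j+y$, give $x$ to a uniform $y$-subset of $I$. All remaining users receive $n$.

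Given the first stage, these datasets lie in a cube of dimension $H$. The mass added at zero is the same in both priors and cancels. So by (2), the step changes any acceptance probability by at most $n^{-1.05}$. The total variation distance between the two transcript distributions is therefore at most
$$\Delta=m\big(n^{-1.05}+e^{-\sqrt n/24}\big)=o(1).$$

**The statistics are far apart.** Put $c^\pm=m\,\mathbb E_{\mu^\pm}g+(n-m-1)g(0)$, so that $c^+-c^-=m\sum_h\nu_hg(h)$. By independence and $0\le g\le1$,
$$\mathbb E^\pm|\Psi_g-c^\pm|\le\sqrt m/2+1+o(1)\le\sqrt n.$$
For any estimator $\hat\Psi$, the triangle inequality on the common part of the two transcript distributions gives
$$\mathbb E^+|\hat\Psi-c^+|+\mathbb E^-|\hat\Psi-c^-|\ge(1-\Delta)|c^+-c^-|.$$
Its worst-case expected error is thus at least $\frac12(1-\Delta)|c^+-c^-|-\sqrt n$. For large $n$, we have $\frac12(1-\Delta)m\ge n/10$. ∎

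## G Proof of Theorem 6.1

**Privacy.** By [13, Theorem 11], adding $\mathrm{Poi}(V)$ noise to a count is $(\epsilon',\delta')$-DP when
$$V=\frac{16\log(10/\delta')}{(1-e^{-\epsilon'})^2}+\frac2{1-e^{-\epsilon'}}.$$
Take $\epsilon'=\epsilon/4$ and $\delta'=\delta/8$. Then $9\lambda\le V=O_\gamma(\lambda/\epsilon^2)$. Choose $A\ge1$ so that $H\ge6\sqrt{V\lambda}$.

Consider the release of $Y_x=h_x+Z_x$ and $Y'_x=h_x+Z'_x$ for all $x\in[n]$, with independent $\mathrm{Poi}(V)$ noise. One user changes at most four coordinates, so this release is $(\epsilon,\delta/2)$-DP.

To implement it, run two shuffle sessions in which the users send their inputs. In each session and for each $x$, add $M$ blanket messages that equal $x$ with probability $V/M$ and a null symbol otherwise. The number of null symbols is determined by the other counts. As $M\to\infty$, these counts converge to the Poisson release in total variation, uniformly over datasets.

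For large $M$ the session protocol is therefore $(\epsilon,\delta)$-DP, and the expected error of any $[0,n]$-valued estimator changes by at most 1. It remains to analyze the Poisson release.

**Estimating a polynomial.** Let $p$ have degree at most $L$, with $|p|\le B$ on $\{0,\dots,H\}$. Let $d=\lfloor H/L\rfloor$ and $Z\sim\mathrm{Poi}(V)$. We claim that there is a polynomial $q$ such that, for all $y\in\{0,\dots,H\}$,
$$\mathbb E\,q(y+Z)=p(y),\qquad\mathbb E\,q(y+Z)^2\le4B^2\,2^{12L}e^{V/d^2}.\tag{5}$$

The map $q\mapsto\mathbb E\,q(\cdot+Z)$ preserves degrees and leading coefficients, so it is a bijection on polynomials. Let $q$ be the preimage of $p$. Define the Charlier polynomials by
$$\sum_rC_r(y)z^r=(1+z)^ye^{-Vz}.$$
The Poisson generating function gives
$$\mathbb E\,C_r(u+Z)=\binom ur,\qquad\mathbb E[C_r(Z)C_{r'}(Z)]=\mathbb 1[r=r']\,\frac{V^r}{r!}.$$
Newton's formula reads $p(y+u)=\sum_r\nabla^rp(y)\binom ur$, where $\nabla$ is the forward difference. By injectivity of the map above, $q(y+Z)=\sum_r\nabla^rp(y)\,C_r(Z)$. Hence
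$$\mathbb E\,q(y+Z)^2=\sum_{r\le L}(\nabla^rp(y))^2\,\frac{V^r}{r!}.\tag{6}$$

Interpolation at $0,d,\dots,Ld$ gives $p(\zeta)=\sum_{r\le L}b_r\binom{\zeta/d}r$ with $|b_r|\le2^rB$. For complex $\zeta$ with $|\zeta|\le4Ld$, we have $\big|\binom{\zeta/d}r\big|\le\binom{4L+r}r\le2^{4L+r}$. So $|p(\zeta)|\le2^{6L+1}B$ on this disc.

Next, $\nabla^rp(y)=p^{(r)}(\xi)$ for some $\xi\in[0,H+L]\subseteq[0,3Ld]$. Cauchy's estimate on the circle of radius $Ld$ about $\xi$, together with $r!\le L^r$, gives
$$|\nabla^rp(y)|\le2^{6L+1}B\,d^{-r}.$$
Substituting into (6) proves (5).

**The estimator.** For each $j\ge0$, let $p_j$ attain the minimum for that $j$ in the definition of $\mathcal E_{H,L}(g)$. The minimum is at most $1/(j+1)$, so $|p_j|\le H+2$ on $\{j,\dots,j+H\}$. Apply (5) to $p_j(j+\cdot)$ with $B=H+2$, and call the result $q_j$.

We have $d\ge H/(2L)\ge120\sqrt{V/\lambda}$ and $2^{12L}\le n^{0.21}$. So the second moment in (5) is at most $n^{1/4}$ for large $n$.

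Put
$$j_x=\max\big\{0,\lceil Y'_x-V-3\sqrt{V\lambda}\,\rceil\big\}.$$
The estimator is $\sum_xq_{j_x}(Y_x-j_x)$, clipped to $[0,n]$.

By Chernoff bounds, $|Z'_x-V|\le3\sqrt{V\lambda}$ for all $x$, except with probability $2n^{-2}$. On this event, $j_x\le h_x\le j_x+H$ for all $x$. Conditionally on such a $Y'$, the summands are independent, with means $p_{j_x}(h_x)$. The bias is at most
$$\sum_x(h_x+1)\,\mathcal E_{H,L}(g)=2n\,\mathcal E_{H,L}(g),$$
and the standard deviation is at most $n^{5/8}$. Clipping does not increase the error. The expected error is thus at most $2n\,\mathcal E_{H,L}(g)+n^{5/8}+O(1)$, which proves the theorem for large $n$. ∎
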